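\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sign}{sign}

\title{On the Wasserstein Distributionally Robust Mean Semi-Absolute Deviation
Portfolio Model: Conditions for High Accuracy in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the time needed to solve the long-only Wasserstein distributionally robust mean-lower semi-absolute deviation (DR-MLSAD) model with $N$ scenarios and $m$ assets, for the type-1 ball with $\ell_\infty$ transport cost. We require the dependence on the accuracy to be polylogarithmic. In the worst case the model contains general dense linear programming, for which no nearly linear time method is known to us when $m$ and $N$ are comparable. We show that undiversifiable risk removes this obstacle. If the returns are bounded by $L$, and the return of every long-only portfolio has conditional density at most $\kappa$ given the earlier scenarios, then a randomized algorithm solves the model with high probability in time $\Ot(Km+K^{17/9})$, where $K=N\max\{1,\kappa L\}$. This is nearly linear in the input size when $\kappa L$ is polylogarithmic and $m\ge N^{8/9}$. No independence or Gaussian assumption is needed. If the returns are an arbitrary bounded table plus independent Gaussian market and idiosyncratic shocks with standard deviations in $[\sigma,1]$, and the radius is at most $\sigma$, then a second algorithm takes time $\Ot(Nm\,\sigma^{-O(1)})$ for all $N$ and $m$. Both algorithms call a known interior point solver on small subproblems. The bounds are asymptotic.
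\end{abstract}

\section{Introduction}

The mean-variance model of Markowitz \cite{Mar} leads to a quadratic program. Konno and Yamazaki \cite{KY} replaced the variance by the mean absolute deviation (MAD), and Speranza \cite{Spe} replaced it by the lower semi-absolute deviation. One of the aims was computational: the resulting problems are linear programs, which should be easier to solve at large scale. For $m$ assets with random return vector $\xi$, the long-only mean-lower semi-absolute deviation (MLSAD) model is
\[
\min_{x\in\Delta_m}\ \E\big(\E[\xi^\top x]-\xi^\top x\big)_+\qquad\text{s.t.}\quad \E[\xi^\top x]\ge\rho,
\]
where $\Delta_m$ is the unit simplex and $\rho$ is a target return.

In practice the law of $\xi$ is seen only through $N$ scenarios. Wasserstein distributionally robust optimization \cite{EK} guards against all laws within a distance $\epsilon$ of the empirical one, and $\epsilon$ can be calibrated from the data \cite{BKM}. Chen et al.\ \cite{Chen} applied this approach to the MAD model. Zhou and Liu \cite{ZL} applied it to the MLSAD model and solved the resulting linear program by a proximal point dual semismooth Newton method, following \cite{LST}. A related method is given in \cite{PGK}. On one-factor random data with $m=20N$, the running times reported in \cite{ZL} grow roughly in proportion to the input size $Nm$. The convergence theory given there, however, yields no bound in terms of $N$ and $m$. This leaves open whether the model can provably be solved to high accuracy in about the time it takes to read it.

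General results do not settle the question. First-order methods \cite{GK,She,CJJS} have running times polynomial in the inverse accuracy. Among high-accuracy methods, the solver of van den Brand et al.\ \cite{BLL} takes time $\Ot(Nm+\min\{N,m\}^{5/2})$, which is nearly linear only if $m\le N^{2/3}$ or $m\ge N^{3/2}$. For $m$ comparable to $N$, the methods of \cite{CLS,JSWZ} take at least the time of a matrix multiplication. Smoothed and average-case analyses \cite{ST,DST} give larger polynomials. For example, the bound of Xiong \cite{Xio} for restarted PDHG on Gaussian linear programs with $n$ variables is $\Ot(n^{2.5})$ iterations. The closest precedent in spirit is the preprocessing of Portnoy and Koenker \cite{PK} for $\ell_1$-regression. It merges the observations whose residual signs can be predicted from a pilot estimate, and it is designed for few variables and many observations.

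Our starting point is an economic feature of the long-only model. A long-only investor cannot diversify the market away, so the return of every feasible portfolio is spread out. We show that this keeps all but $\Ot(N^{2/3})$ scenarios away from the kink of the loss. The statement holds simultaneously for all portfolios, and the number of assets enters only through its logarithm. Near every portfolio, the large linear program therefore coincides with a small one, and an accelerated outer iteration needs few enough of these small programs.

The contributions of this paper are the following.
\begin{itemize}
\item[1.] Suppose that the returns are bounded by $L$ and that every long-only portfolio return has conditional density at most $\kappa$. We solve the DR-MLSAD model, at any radius, in time $\Ot(Km+K^{17/9})$ with $K=N\max\{1,\kappa L\}$ (Theorem \ref{thm:main}). For polylogarithmic $\kappa L$ and $m\ge N^{8/9}$ this is $\Ot(Nm)$. The scenarios may be non-Gaussian, non-stationary and dependent. To our knowledge, no nearly linear high-accuracy bound was known for this model with $m$ comparable to $N$.
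\item[2.] The method applies to sums of absolute values over a simplex whose terms satisfy the same density and boundedness conditions. It gives the same bound for long-only mean-CVaR portfolios and for $\ell_1$-constrained quantile regression (Corollary \ref{cor:other}).
\item[3.] Suppose that an arbitrary bounded table is perturbed by independent Gaussian market and idiosyncratic shocks of size between $\sigma$ and $1$, and that $\epsilon\le\sigma$. We give a dual algorithm with running time $\Ot(Nm\,\sigma^{-O(1)})$ for all $N$ and $m$. We also show that an optimal portfolio holds only $\Ot(\sqrt N\sigma^{-O(1)})$ assets (Theorem \ref{thm:smoothed}), whereas the classical bound is $N+2$ \cite{FT}. The number of assets held is the quantity that governs the cost of forming the Newton systems in \cite{ZL}.
\end{itemize}
All of these statements hold with high probability. They concern the algorithms of this paper, and we make no claim about the complexity of the algorithm in \cite{ZL}.

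Section \ref{sec:2} formulates the model and states the results. Section \ref{sec:3} counts the scenarios near a kink. Sections \ref{sec:4} and \ref{sec:5} present the primal and the dual algorithm, and Section \ref{sec:6} concludes.

\medskip
\noindent\textbf{Notation and preliminaries:} We write $e$ for the all-ones vector, $y_+=\max\{y,0\}$, and $\circ$ for the entrywise product. We set $\sign(0)=1$. The letter $C$ denotes an absolute constant that may change from line to line. Time means the number of operations on real numbers, where elementary functions and random draws have unit cost. The notation $\Ot$ hides fixed powers of the logarithms of the dimensions, of the coefficient bounds, and of the inverse accuracy and failure probability.

We use the following result as a black box. It is stated in \cite{BLL} with high probability, and any smaller failure probability is reached by repeating the algorithm and keeping the best admissible output.

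\begin{lemma}[van den Brand et al.\ \cite{BLL}]\label{lem:solver}
Let $M\in\R^{n\times d}$ have rank $d$, let $b\in\R^d$ and $c\in\R^n$, and let all their entries be at most $W$ in absolute value. For $\eta>0$, each of the following can be computed by a randomized algorithm in time $\Ot(nd+d^{5/2})$.
\begin{itemize}
\item[(a)] If the problem $\min\{c^\top p: M^\top p=b,\ p\in[0,1]^n\}$ is feasible, a point $p\in[0,1]^n$ with $\|M^\top p-b\|_\infty\le\eta$ whose objective value exceeds the minimum by at most $\eta$.
\item[(b)] A point $y\in\R^d$ that minimizes $\|My+c\|_1$ up to an additive error $\eta$.
\end{itemize}
\end{lemma}

We call the positive part of an affine function a \emph{hinge}.

\begin{lemma}\label{lem:hinge}
Let $Q\subset[-W,W]^d$ be a nonempty polytope given by $n$ linear inequalities. Suppose that any point violating them by a total amount $\varrho$ can be moved into $Q$, in time $O(nd)$, by an $\ell_1$-distance at most $W\varrho$. If all coefficients are bounded by $W$, then a linear function plus $n$ hinges can be minimized over $Q$ up to $\eta$ in time $\Ot(nd+d^{5/2})$.
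\end{lemma}
\begin{proof}
Add the violations as hinges, weighted by $W$ times a bound on the $\ell_1$-Lipschitz constant of the objective. Moving a point into $Q$ then does not increase the penalized objective. Write each hinge as $y_+=(|y|+y)/2$ and collect the affine terms into one function $\psi$. Replace $\psi$ by $|\psi+W'|-W'$, where $W'$ is a polynomial bound for $|\psi|$ on $Q$. This changes nothing on $Q$ and can only increase the objective elsewhere. The result is an instance of Lemma \ref{lem:solver}(b), and it has full rank because $Q$ is bounded.
\end{proof}

The next lemma is Hoeffding's inequality with a union bound. Its second assertion is Maurey's sampling argument \cite{Pis}.

\begin{lemma}\label{lem:maurey}
Let $M\in[-L,L]^{d\times n}$ and $x\in\Delta_n$. If $x^\flat$ is the average of $s$ independent random vertices of $\Delta_n$ with mean $x$, then
$\Pp(\|M(x-x^\flat)\|_\infty>Lt)\le 2d\exp(-st^2/2)$.
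In particular, for $s\ge2t^{-2}\log(4d)$, some average $x^\flat$ of $s$ vertices satisfies $\|M(x-x^\flat)\|_\infty\le Lt$.
\end{lemma}

Finally, let $Z$ be a sum of indicators whose conditional probabilities, given the preceding indicators, are bounded by constants with sum $P$. Then $\E\exp(Z)\le\exp(2P)$, and hence
\begin{equation}\label{eq:chernoff}
\Pp(Z>2P+H)\le\exp(-H)\qquad\text{for all }H\ge0.
\end{equation}

\section{DRO formulation and computational tractability}\label{sec:2}

Let $\hat\xi_1,\dots,\hat\xi_N\in\R^m$ be the scenarios and $\hat\mu$ their mean. Let $A\in\R^{N\times m}$ have rows $(\hat\mu-\hat\xi_i)^\top$. The ambiguity set $\mathcal U_\epsilon$ consists of the laws of all $\xi\in\R^m$ that can be coupled with a uniformly chosen scenario $\hat\xi$ so that $\E\|\xi-\hat\xi\|_\infty\le\epsilon$. The DR-MLSAD model of \cite{ZL} is
\begin{equation}\label{eq:dro}
\min_{x\in\Delta_m}\ \sup_{\Pp\in\mathcal U_\epsilon}\E_\Pp\big(\E_\Pp[\xi^\top x]-\xi^\top x\big)_+
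\qquad\text{s.t.}\quad\inf_{\Pp\in\mathcal U_\epsilon}\E_\Pp[\xi^\top x]\ge\rho.
\end{equation}
A two-case reformulation of the robust MAD model is due to Chen et al.\ \cite{Chen}. We use it in the following form and include a proof for completeness.

\begin{proposition}\label{prop:reform}
Problem \eqref{eq:dro} has the same objective and feasible set as
\begin{equation}\label{eq:P}
\min_{x\in\Delta_m}\ F(x):=\frac\epsilon2+\frac1{2N}\max\big\{\|Ax-\epsilon e\|_1,\ \|Ax+\epsilon e\|_1\big\}
\qquad\text{s.t.}\quad\hat\mu^\top x\ge\rho+\epsilon.
\end{equation}
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:A}.
\end{proof}

The linear program in \cite[Theorem 1]{ZL} retains only the first term of the maximum, and the two objectives can differ. For one asset with returns $-1,-1,2$ and $\epsilon=1$, they equal $1$ and $4/3$, respectively. Our results hold for both problems with the same proofs. For the problem of \cite{ZL}, one sets $a_{N+i}=a_i$ in \eqref{eq:rows} below.

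We assume that \eqref{eq:P} is feasible, that is, $\max_j\hat\mu_j\ge\rho+\epsilon$, and we denote its optimal value by $F^*$.

\begin{definition}
A \emph{$\delta$-solution} of \eqref{eq:P} is a point $x\in\Delta_m$ with $F(x)\le F^*+\delta$ and $\hat\mu^\top x\ge\rho+\epsilon-\delta$.
\end{definition}

Without an assumption on the data, \eqref{eq:P} contains general linear programming. Given a matrix $B$ with rows $b_1^\top,\dots,b_n^\top$, take the $N=4n$ scenarios $\pm b_i\pm\epsilon e$ and $\rho=-\epsilon$. Then
\[
\|Bx\|_1\le N\big(F(x)-\epsilon\big)\le2\|Bx\|_1 .
\]
Thus solving \eqref{eq:P} to high accuracy solves $Bx=0$, $x\in\Delta_m$, which is the feasibility version of Karmarkar's canonical form \cite{Kar}. In these instances the portfolio sought places many scenarios at the same return. The following assumption makes that unlikely.

\begin{assumption}\label{ass:density}
There is $\kappa>0$ such that for every $i$, every $x\in\Delta_m$ and every interval $J$,
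\[
\Pp\big(\hat\xi_i^\top x\in J\ \big|\ \hat\xi_1,\dots,\hat\xi_{i-1}\big)\le\kappa|J|.
\]
\end{assumption}

For example, let $\hat\xi_i=\bar\xi_i+\varphi_ib$, where all loadings satisfy $b_j\ge b_0>0$. Suppose that the market factor $\varphi_i$ has density at most $\kappa_0$ given $\bar\xi_i$ and the past. Then Assumption \ref{ass:density} holds with $\kappa=\kappa_0/b_0$, whatever the $\bar\xi_i$ are. It also holds with $\kappa=1/\sigma$ for independent Gaussian scenarios with any covariance matrix under which each long-only portfolio has standard deviation at least $\sigma$. On the other hand, if all risk can be diversified, as with independent assets, then $\kappa$ grows like $\sqrt m$ and the next bound is no longer nearly linear.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:density} hold, let $L>0$ and $\delta\in(0,1/2]$, and put $K=N\max\{1,\kappa L\}$. There is a randomized algorithm which, given the data and $\kappa,L,\delta$, returns a $\delta L$-solution of \eqref{eq:P} in time
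\[
\big(Km+K^{17/9}\big)\log^{C}(4Km/\delta)
\]
with probability at least $1-\delta-\Pp(\max_{i,j}|\hat\xi_{ij}|>L)$. The radius $\epsilon\ge0$ and the target $\rho$ may depend on the data in any way.
\end{theorem}

For $m\le N^{2/3}$, nearly linear time follows from \cite{BLL} with no assumption (see the proof of Theorem \ref{thm:smoothed}). To cover the remaining range $N^{2/3}<m<N^{8/9}$, we add idiosyncratic noise. The next model has the market-plus-idiosyncratic structure of the test data in \cite{EK,ZL}, with volatilities of comparable size, and it is superimposed on an arbitrary table.

\begin{assumption}\label{ass:smoothed}
We have $\hat\xi_{ij}=\bar\xi_{ij}+\varphi_i+\zeta_{ij}$. The numbers $\bar\xi_{ij}\in[-1,1]$ are fixed and arbitrary. The $\varphi_i$ and $\zeta_{ij}$ are independent centered Gaussian variables with standard deviations in $[\sigma,1]$.
\end{assumption}

\begin{theorem}\label{thm:smoothed}
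Let Assumption \ref{ass:smoothed} hold, let $\delta\in(0,1/2]$, and put $\ell=\log(4Nm/(\sigma\delta))$. Let $\epsilon\in[0,\sigma]$ and $\rho$ depend on the data in any way. There is a randomized algorithm which, given the data and $\sigma,\delta$, returns a $\delta$-solution of \eqref{eq:P} in time $Nm\,(\ell/\sigma)^C$ with probability at least $1-\delta$. With the same probability, \eqref{eq:P} has an optimal portfolio with at most $\sqrt N(\ell/\sigma)^C$ nonzero weights.
\end{theorem}

Both algorithms work with a level form of \eqref{eq:P}. Suppose that $|\hat\xi_{ij}|\le L$ for all $i,j$. If $\epsilon\ge2L$, then $F$ is constant, because $e^\top A=0$. We may therefore assume $\epsilon<2L$. We may also assume $\rho+\epsilon\ge-L$, since otherwise the constraint is void. Let $\cA\in[-1,1]^{2N\times m}$ have the rows
\begin{equation}\label{eq:rows}
a_i=\frac{\hat\mu-\hat\xi_i-\epsilon e}{4L},\qquad a_{N+i}=\frac{\hat\mu-\hat\xi_i+\epsilon e}{4L},\qquad i=1,\dots,N.
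\end{equation}
For a level $\tau\in[0,N]$, define $f=\max\{f_1,f_2,f_3\}$, where
\begin{equation}\label{eq:level}
f_1(x)=\sum_{i\le N}|a_i^\top x|-\tau,\qquad
f_2(x)=\sum_{i>N}|a_i^\top x|-\tau,\qquad
f_3(x)=\frac{\rho+\epsilon-\hat\mu^\top x}{4L}.
\end{equation}
Constants are linear functions on the simplex, since $e^\top x=1$.

The \emph{decision problem} for a function $f$ on a simplex, with tolerance $\delta$, is to return a point with $f(x)\le\delta$ or to report correctly that $\min f>0$. For \eqref{eq:level}, such a report shows that $F^*>\epsilon/2+2L\tau/N$. A returned point satisfies $F(x)\le\epsilon/2+2L(\tau+\delta)/N$ and violates the constraint by at most $4L\delta$. Bisection on $\tau$ therefore gives a $\delta L$-solution after $O(\log(2N/\delta))$ decision problems with tolerance $\delta/4$. Likewise, bisection on an additive constant minimizes any bounded $f$ to high accuracy.

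\section{Number of scenarios near a kink}\label{sec:3}

For a fixed portfolio, Assumption \ref{ass:density} puts few scenarios in any short interval. An algorithm chooses its portfolios after seeing the data, so we need this for all portfolios at once. A count of dimensions allows $m-1$ scenarios to share one return, which says nothing when $m>N$. The long-only constraint gives a much better bound.

\begin{lemma}\label{lem:spread}
In the setting of Theorem \ref{thm:main}, put $t=K^{-1/3}$ and $\ell=\log(4Km/\delta)$. Outside an event of probability at most $\delta/4$, the following holds whenever $\max_{i,j}|\hat\xi_{ij}|\le L$. For every $x\in\Delta_m$ and every interval $J$ with $|J|\ge Lt$,
\[
\#\{i:\hat\xi_i^\top x\in J\}\le C\ell^2K|J|/L .
\]
In particular, for every $\epsilon$,
\begin{equation}\label{eq:spread}
\#\{i\le2N:|a_i^\top x|\le u\}\le C\ell^2Ku\qquad\text{for all }x\in\Delta_m\text{ and }u\ge K^{-1/3}.
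\end{equation}
\end{lemma}
\begin{proof}
Let $s=\lceil2t^{-2}\log(4N)\rceil$, and let $\mathcal N$ be the set of averages of $s$ vertices of $\Delta_m$. Then $|\mathcal N|\le m^s$. Cover $[-L,L]$ by $\lceil2/t\rceil$ cells of length $Lt$. Fix $x^\flat\in\mathcal N$ and a cell. The number of $i$ with $\hat\xi_i^\top x^\flat$ in that cell satisfies \eqref{eq:chernoff} with $P=N\kappa Lt\le Kt$. Take
\[
H=s\log m+\log\lceil2/t\rceil+\ell\le C\ell^2t^{-2}=C\ell^2Kt .
\]
By a union bound, with probability at least $1-\delta/4$ all these counts are at most $C\ell^2Kt$.

Now let $x\in\Delta_m$ be arbitrary. Lemma \ref{lem:maurey} gives $x^\flat\in\mathcal N$ with $|\hat\xi_i^\top(x-x^\flat)|\le Lt$ for all $i$. If $\hat\xi_i^\top x\in J$, then $\hat\xi_i^\top x^\flat$ lies within $Lt$ of $J$, and this neighborhood meets $O(|J|/(Lt))$ cells. This proves the first claim. For the second, $|a_i^\top x|\le u$ means that the corresponding portfolio return is within $4Lu$ of $\hat\mu^\top x\mp\epsilon$.
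\end{proof}

\section{An accelerated working-set algorithm for the DR-MLSAD model}\label{sec:4}

By \eqref{eq:spread}, all but $\Ot(K^{2/3})$ of the absolute values in \eqref{eq:level} are linear on any $\ell_1$-ball of radius $K^{-1/3}$. In this section we show that it suffices to minimize over $\Ot(K^{2/9})$ such balls, and that each subproblem can be formed without a pass over the data.

\subsection{The outer algorithm and its convergence}

Let $f$ be convex on $\Delta_n$, let $t\in(0,1]$, and write $B(w)=\{x\in\Delta_n:\|x-w\|_1\le t\}$.

\begin{definition}
A \emph{local model} of $f$ at $w$ is a convex function $f_w$ with $f_w\le f$ on $\Delta_n$ and $f_w=f$ on $B(w)$. A \emph{local step} with tolerance $\eta$ is a pair $x^+\in B(w)$, $g\in[-1,1]^n$ such that, for all $x\in\Delta_n$,
\begin{equation}\label{eq:step}
f_w(x)<f_w(x^+)-\eta\quad\Longrightarrow\quad g^\top(w-x)>t .
\end{equation}
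\end{definition}

That about $t^{-2/3}$ minimizations over balls of radius $t$ suffice was discovered by Carmon et al.\ \cite{CJJ} in Euclidean space, and acceleration of this kind was developed for the simplex in \cite{CJJS}. We give a short proof of the version we need. It combines the usual coupling of two sequences with the mistake bound of a multiplicative update, as in Littlestone's Winnow \cite{Lit}.

\begin{algorithm}[H]
\caption{Accelerated working-set method for the decision problem}\label{alg:1}
\begin{algorithmic}
\Require A convex $f$ on $\Delta_n$, a tolerance $\delta>0$, a bound $E_0\ge\max\{\max f,\delta\}$, and $t\in(0,1]$.
\State Set $\alpha=t^{2/3}$, $\beta=t^{1/3}$, $x=z=e/n$ and $E=E_0$.
\While{$E>\delta$}
\State \textbf{Step 1:} Set $w=(1-\alpha)x+\alpha z$ and form a local model $f_w$.
\State \textbf{Step 2:} Compute a local step $(x^+,g)$ with tolerance $\eta=\alpha\delta/2$.
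\State \textbf{Step 3:} If $f_w(x^+)\le(1-\alpha/2)E$, set $x\gets x^+$ and $E\gets(1-\alpha/2)E$ (a \emph{descent}).
\State \phantom{\textbf{Step 3:}} Otherwise set $z\gets z\circ(e-\beta g/2)/(1-\beta g^\top z/2)$ (a \emph{cut}).
\State \textbf{Step 4:} After more than $4\beta^{-2}\log n$ cuts, stop and report $\min f>0$.
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Algorithm \ref{alg:1} solves the decision problem in $O(t^{-2/3}\log(2nE_0/\delta))$ iterations. The points $w$ and $w'$ of consecutive iterations satisfy $\|w-w'\|_1\le3\alpha$.
\end{lemma}
\begin{proof}
Since $f_w(x^+)=f(x^+)$, we have $f(x)\le E$ throughout. A returned point therefore satisfies $f(x)\le\delta$. There are at most $1+(2/\alpha)\log(E_0/\delta)$ descents and $1+4\beta^{-2}\log n$ cuts, which gives the iteration bound.

Suppose that $f(x^*)\le0$ for some $x^*\in\Delta_n$. Consider a cut and put $x'=(1-\alpha)x+\alpha x^*$. By convexity and $E>\delta$,
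\[
f_w(x')\le f(x')\le(1-\alpha)E\le(1-\alpha/2)E-\eta<f_w(x^+)-\eta .
\]
Since $w-x'=\alpha(z-x^*)$, condition \eqref{eq:step} gives $g^\top(z-x^*)>t/\alpha=\beta$. We now use $-y-y^2\le\log(1-y)\le-y$ for $|y|\le1/2$. The cut changes the relative entropy $\sum_jx_j^*\log(x_j^*/z_j)$ by
\[
\log\Big(1-\frac{\beta g^\top z}2\Big)-\sum_jx^*_j\log\Big(1-\frac{\beta g_j}2\Big)
\le-\frac\beta2\,g^\top(z-x^*)+\frac{\beta^2}4<-\frac{\beta^2}4 .
\]
The relative entropy is nonnegative and initially at most $\log n$. Hence Step 4 never stops the algorithm in this case, and so its report is always correct.

A cut moves $w$ by at most $2\alpha$. After a descent, $\|w'-w\|_1\le\|w'-x^+\|_1+\|x^+-w\|_1\le2\alpha+t\le3\alpha$.
\end{proof}

\subsection{Solving the subproblem}

Our local models all have the following form. The separable part is needed only in Section \ref{sec:5}.

\begin{lemma}\label{lem:local}
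Let
\[
f_w(x)=\sum_{j=1}^n(d_jx_j-d'_j)_++\max_{1\le l\le q}\Big\{\sum_{i\in S_l}|b_i^\top x|+c_l^\top x\Big\},
\]
where the sets $S_l$ are disjoint and all coefficients are bounded by $W$. Put $k=q+\sum_l|S_l|$. Then a local step at any $w\in\Delta_n$ can be computed in time $\Ot(nk+k^{5/2})$.
\end{lemma}
\begin{proof}
The point $x^+$ comes from a linear program with $k+2$ equality constraints, and $g$ comes from its dual. The details are in Appendix \ref{app:B}.
\end{proof}

\subsection{Efficient construction of the local models}

A direct construction of $f_w$ would cost $O(Nm)$ per iteration, first to find the scenarios near the kink and then to add up the others. We avoid the first cost by sampling assets, as in \cite{GK}. We avoid the second by applying \eqref{eq:spread} again, at the larger scale $\alpha$.

\begin{theorem}\label{thm:det}
Let $K,\Gamma\ge1$, and let $a_1,\dots,a_{N'}\in[-1,1]^m$ with $N'\le2K$ satisfy
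\[
\#\{i:|a_i^\top x|\le u\}\le\Gamma Ku\qquad\text{for all }x\in\Delta_m\text{ and }u\ge K^{-1/3}.
\]
Let $f(x)=\max_{l\le q}\{\sum_{i\in I_l}|a_i^\top x|+c_l^\top x\}$, where the sets $I_l$ are disjoint, $q\le3K^{2/3}$ and $\|c_l\|_\infty\le W$. Then a randomized algorithm solves the decision problem for $f$ in time $\Ot(\Gamma Km+\Gamma^{5/2}K^{17/9})$.
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg:1} with $t=K^{-1/3}$, so that $\alpha=K^{-2/9}$, and with $E_0=N'+W+\delta$. There are $\Ot(K^{2/9})$ iterations.

\emph{Residuals.} At the point $w$, draw $\Ot(t^{-2})$ fresh independent vertices with mean $w$. Let $w^\flat$ be their average, and compute $y_i=a_i^\top w^\flat$ for all $i$. This costs $\Ot(m+N't^{-2})=\Ot(m+K^{5/3})$. By Lemma \ref{lem:maurey} and a union bound over the iterations, we may assume that always $|y_i-a_i^\top w|\le t$.

\emph{The model.} Put $s_i=\sign(y_i)$ if $|y_i|>2t$, and $s_i=0$ otherwise. Define
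\[
f_w(x)=\max_{l\le q}\Big\{\sum_{i\in I_l,\ s_i=0}|a_i^\top x|+\tilde c_l^\top x\Big\},
\qquad\tilde c_l=c_l+\sum_{i\in I_l}s_ia_i .
\]
Clearly $f_w\le f$. For $x\in B(w)$ we have $|a_i^\top x-y_i|\le2t$, so $|a_i^\top x|=s_ia_i^\top x$ whenever $s_i\ne0$. Thus $f_w$ is a local model. If $s_i=0$, then $|a_i^\top w|\le3t$, so at most $3\Gamma K^{2/3}$ absolute values remain. By Lemma \ref{lem:local}, the local step costs $\Ot(\Gamma K^{2/3}m+\Gamma^{5/2}K^{5/3})$.

\emph{The linear terms.} We compute the vectors $\tilde c_l$ once, in time $O(Km)$. Afterwards we update them exactly, in time $O(m)$ for each $s_i$ that changes. Let $w$ and $w'$ belong to consecutive iterations. If $|a_i^\top w|>6\alpha$, then by Lemma \ref{lem:outer} the numbers $a_i^\top w$ and $a_i^\top w'$ have the same sign and exceed $3\alpha\ge3t$ in absolute value. In that case $s_i$ does not change. Hence at most $6\Gamma K\alpha$ of the $s_i$ change, at a cost of $O(\Gamma K^{7/9}m)$.

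One iteration therefore costs $\Ot(\Gamma K^{7/9}m+\Gamma^{5/2}K^{5/3})$. Multiplying by $\Ot(K^{2/9})$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:spread}, the rows \eqref{eq:rows} satisfy the hypothesis of Theorem \ref{thm:det} with $\Gamma=C\ell^2$, simultaneously for all $\epsilon<2L$. This fails with probability at most $\delta/4+\Pp(\max_{i,j}|\hat\xi_{ij}|>L)$. Apply Theorem \ref{thm:det} with $q=3$ to each of the $O(\ell)$ levels in the bisection of Section \ref{sec:2}, with total failure probability at most $\delta/2$.
\end{proof}

The density assumption was used only to bound the running time. The output is correct with high probability for all bounded data.

\begin{corollary}\label{cor:other}
The following problems can be solved to additive error $\delta L$, with the time and probability bounds of Theorem \ref{thm:main}.
\begin{itemize}
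\item[(i)] Under Assumption \ref{ass:density}, minimize over $\Delta_m$ the sample CVaR of the loss at a fixed level $\theta\in(0,1)$, minus a fixed multiple of $\hat\mu^\top x$. The constant may depend on these two parameters.
\item[(ii)] Minimize the average check loss of $Y_i-Z_i^\top b$ over $\{b\in\R^p:\|b\|_1\le B\}$, where $Y_i$ has density at most $\kappa$ given $Z_i$ and the earlier observations. Here $m=2p$, and $\max_{i,j}|\hat\xi_{ij}|$ is replaced by $\max_i(|Y_i|+B\|Z_i\|_\infty)$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) The sample CVaR is the minimum over $z\in[-L,L]$ of $z+\frac1{(1-\theta)N}\sum_i(-\hat\xi_i^\top x-z)_+$ \cite{RU}. For fixed $z$, Theorem \ref{thm:det} applies to the rows $(\hat\xi_i+ze)/(2L)$, because Lemma \ref{lem:spread} covers all intervals. The minimum over $x$ is a convex Lipschitz function of $z$, which we minimize by ternary search. If its values are known up to $\eta$, then by convexity each step of the search raises the minimum over the remaining interval by at most $4\eta$.

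(ii) Write $b=B(x'-x'')$ with $x=(x';x'')\in\Delta_{2p}$. The residual equals $\hat\xi_i^\top x$ for $\hat\xi_i=(Y_ie-BZ_i;\,Y_ie+BZ_i)$, and these vectors satisfy Assumption \ref{ass:density}. The check loss is half the absolute value plus a linear term, so Lemma \ref{lem:spread} and Theorem \ref{thm:det} apply.
\end{proof}

\section{A dual algorithm for all problem sizes}\label{sec:5}

In this section we prove Theorem \ref{thm:smoothed}. We apply Algorithm \ref{alg:1} to the dual problem, so that the working sets consist of assets. The market shock confines the dual solution to an $\ell_1$-ball of radius about $N^{3/4}$. Inside it, the idiosyncratic shocks leave only about $\sqrt N$ assets competitive on any ball of radius about $\sqrt N$.

Throughout, Assumption \ref{ass:smoothed} holds and $\ell=\log(4Nm/(\sigma\delta))$. Choose $L=1+C\sqrt\ell$ so that, with probability at least $1-\delta/20$, all $|\hat\xi_{ij}|$ and all $|\bar\xi_{ij}+\zeta_{ij}|$ are at most $L$. Assumption \ref{ass:density} holds with $\kappa=1/\sigma$. Put $R=C\ell^3N^{3/4}/\sigma$ with $C$ large. By \eqref{eq:spread}, with probability at least $1-\delta/3$ the preceding bounds hold and
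\begin{equation}\label{eq:R}
\#\{i\le2N:|a_i^\top x|\le N^{-1/4}\}\le R/4\qquad\text{for all }x\in\Delta_m .
\end{equation}
Until the final proof we assume $N\ge(\ell/\sigma)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

For multipliers $\omega\in[0,1]$ and $\lambda\ge0$, let $\gamma\in\R^{2N}$ have its first $N$ entries equal to $\omega$ and the others equal to $1-\omega$. Let $c=-\lambda\hat\mu/(4L)$. Define
\[
h(x)=\sum_{i=1}^{2N}\gamma_i|a_i^\top x|+c^\top x,\qquad
\pi(v)=\cA^\top v+c,\qquad D(v)=\min_j\pi_j(v).
\]
Let $\mathcal V=\{v:|v_i|\le\gamma_i\text{ for all }i\}$. By the minimax theorem, $h^*:=\min_{\Delta_m}h=\max_{\mathcal V}D$. Each $\pi_j$, and hence $D$, is $1$-Lipschitz in the $\ell_1$-norm.

\subsection{Number of competitive assets}

Fix $\Lambda=\exp(C\ell)$ with $C$ large.

\begin{lemma}\label{lem:window}
There are explicit numbers $r$ and $k$ with
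\[
1\le r\le R,\qquad R/r\le N^{1/4}(\ell/\sigma)^C,\qquad k\le\sqrt N(\ell/\sigma)^C,
\]
such that with probability at least $1-\delta/2$ the following holds together with \eqref{eq:R} and the bounds by $L$. Let $\epsilon\in[0,\sigma]$, $\omega\in[0,1]$ and $\lambda\in[0,\Lambda]$. If $v\in\R^{2N}$ satisfies $\|v-\gamma\circ\sign(\cA x)\|_1\le R$ for some $x\in\Delta_m$, then
\[
\#\{j:\pi_j(v)\le D(v)+6r\}\le k .
\]
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:C}.
\end{proof}

\subsection{The algorithm for fixed multipliers}

\begin{algorithm}[H]
\caption{Dual working-set method for minimizing $h$ up to $\eta$}\label{alg:2}
\begin{algorithmic}
\State \textbf{Step 1:} Find $x^0\in\Delta_m$ with $h(x^0)\le h^*+C\sqrt{N\ell}$ by stochastic mirror descent. Set $s=\sign(\cA x^0)$ and $v^0=\gamma\circ s$, and compute $\pi(v^0)$.
\State \textbf{Step 2:} For $p\in\Delta_{2N+1}$, put $v(p)_i=v_i^0-Rs_ip_i$ for $i\le2N$. Using Algorithm \ref{alg:1} with $t=r/R$ and bisection, minimize up to $\eta/(4N)$ the convex function
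\[
G(p)=-D(v(p))+\sum_{i=1}^{2N}(Rp_i-2\gamma_i)_+ .
\]
\State \textbf{Step 3:} Let $\hat v$ be the projection of the resulting $v(p)$ onto $\mathcal V$. Put $J=\{j:\pi_j(\hat v)\le D(\hat v)+2r\}$. Minimize $h$ up to $\eta/2$ over the portfolios supported on $J$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dual}
Suppose that the event of Lemma \ref{lem:window} holds, that $\lambda\le\Lambda$, and that $\log(1/\eta)=O(\ell)$. With probability at least $1-\exp(-10\ell)$, Algorithm \ref{alg:2} minimizes $h$ up to $\eta$ in time $(Nm+N^{5/3})(\ell/\sigma)^C$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Since $\sum_i\gamma_i=N$, an asset with $c_j>\min_{j'}c_{j'}+2N$ appears in no minimizer of $h$. For this step only, discard such assets and shift $c$ so that $0\le c_j\le2N$. Draw $i$ with probability $\gamma_i/N$. Then $N\sign(a_i^\top x)a_i+c$ is an unbiased subgradient of $h$ at $x$, with $\ell_\infty$-norm at most $3N$.

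We use the standard guarantee for entropic stochastic mirror descent \cite{NJLS}. If the stochastic subgradients are bounded by $M$ in the $\ell_\infty$-norm, then the average of $T$ iterates has error $O(M\sqrt{\log(2m/p_0)/T})$ with probability at least $1-p_0$. Taking $T=N$ gives $x^0$ in time $O(Nm)$.

\emph{The minimum of $G$.} Let $v^*$ maximize $D$ over $\mathcal V$. Then
\[
\sum_i|a_i^\top x^0|\,|v^0_i-v^*_i|=h(x^0)-\pi(v^*)^\top x^0\le h(x^0)-h^*\le C\sqrt{N\ell}.
\]
Split the indices according to whether $|a_i^\top x^0|\le N^{-1/4}$. By \eqref{eq:R},
\[
\|v^0-v^*\|_1\le R/2+CN^{3/4}\sqrt\ell\le R .
\]
Hence $v^*=v(p^*)$ for some $p^*\in\Delta_{2N+1}$, and $G(p^*)=-h^*$. For any $p$, the sum in $G(p)$ equals the $\ell_1$-distance from $v(p)$ to its projection $\hat v$. Therefore $-G(p)\le D(\hat v)\le h^*$. It follows that $\min G=-h^*$, and that Step 2 yields $D(\hat v)\ge h^*-\eta/(4N)$.

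\emph{Step 2.} We have $\pi(v(p))=\pi(v^0)-R\sum_{i\le2N}p_is_ia_i$. At a query point $w$, Lemma \ref{lem:maurey} gives an estimate $\tilde\pi$ with $\|\tilde\pi-\pi(v(w))\|_\infty\le r$ in time $\Ot(N+m(R/r)^2)$. Let
\[
J_w=\{j:\tilde\pi_j\le\min_{j'}\tilde\pi_{j'}+4r\}.
\]
For $p\in B(w)$ we have $\|\pi(v(p))-\tilde\pi\|_\infty\le2r$, so the smallest entry of $\pi(v(p))$ has its index in $J_w$. Replacing $D$ by $\min_{j\in J_w}\pi_j$ in $G$ therefore gives a local model. Every $j\in J_w$ has $\pi_j(v(w))\le D(v(w))+6r$, and $\|v(w)-v^0\|_1\le R$. By Lemma \ref{lem:window}, $|J_w|\le k$.

By Lemma \ref{lem:local}, a local step costs $\Ot(Nk+k^{5/2})$. By Lemma \ref{lem:outer}, there are $\Ot((R/r)^{2/3})$ of them. Up to a factor $(\ell/\sigma)^C$, the total cost is
\[
N^{1/6}\big(mN^{1/2}+N^{3/2}+N^{5/4}\big)\le Nm+2N^{5/3}.
\]

\emph{Step 3.} Since $\|\hat v-v^0\|_1\le R$, we have $|J|\le k$. The concave function $D_J=\min_{j\in J}\pi_j$ agrees with $D$ within $\ell_1$-distance $r\ge1$ of $\hat v$. For $v\in\mathcal V$, the point $\hat v+(v-\hat v)/(2N)$ lies in $\mathcal V$ and within distance $1$ of $\hat v$. By concavity,
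\[
D_J(v)\le D(\hat v)+2N\big(h^*-D(\hat v)\big)\le h^*+\eta/2 .
\]
By the minimax theorem, the minimum of $h$ over portfolios supported on $J$ is at most $h^*+\eta/2$. Computing $J$ costs $O(Nm)$, and Lemma \ref{lem:hinge} solves the restricted problem in time $\Ot(Nk+k^{5/2})$.
\end{proof}

\subsection{The search for the multipliers}

The multipliers range over a triangle, so the classical center of gravity method finds them quickly.

\begin{lemma}\label{lem:cog}
Let $f_1,f_2,f_3$ be convex on $\Delta_m$ with $|f_l|\le M$, let $f=\max_lf_l$, and let $a=\eta/(2M)<1/2$. Then $f$ can be minimized up to $2\eta$ by minimizing $O(\log(1/a))$ functions $\sum_l\omega_lf_l$ up to $\eta$. In each of them, $(\omega_1,\omega_2,\omega_3)\in\Delta_3$ and all $\omega_l\ge a^2/8$.
\end{lemma}
\begin{proof}
Normalize the area of $\Delta_3$ to $1$ and start with $\Omega=\Delta_3$. While $\Omega$ has area at least $a^2$, do the following. Let $\omega^s$ be the centroid of $\Omega$, let $x^s$ be the approximate minimizer for these weights, and put $y^s=(f_l(x^s))_{l\le3}$. Then replace $\Omega$ by $\{\omega\in\Omega:(\omega-\omega^s)^\top y^s>0\}$.

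By Gr\"unbaum's theorem \cite{Gru}, each step retains at most $5/9$ of the area. The strip $\{\omega_l<a^2/4\}$ has area at most $a^2/2$, which gives $\omega_l^s\ge a^2/8$.

Let $U=\max_s(\omega^s)^\top y^s$, so that $U\le\min f+\eta$. Let $\psi(\omega)=\min_s\omega^\top y^s$. No point with $\psi(\omega)>U$ is ever removed. If $\psi(\bar\omega)>U+\eta$ for some $\bar\omega$, then by concavity $\psi>U$ on $(1-a)\bar\omega+a\Delta_3$. This set has area $a^2$, contradicting the stopping rule. Hence $\max\psi\le\min f+2\eta$.

By the minimax theorem, some convex combination of the $y^s$ has all three entries at most $\min f+2\eta$. It is found by a linear program of size $O(\log(1/a))$. The same combination of the $x^s$ is the required point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smoothed}]
Use the bisection of Section \ref{sec:2} with $\delta/L$ in place of $\delta$. Solve each decision problem by Lemma \ref{lem:cog}, with $M=N$ and $\eta=\delta/(8L)$. Up to an additive constant, $\sum_l\omega_lf_l=(\omega_1+\omega_2)h$, where
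\[
\omega=\frac{\omega_1}{\omega_1+\omega_2},\qquad\lambda=\frac{\omega_3}{\omega_1+\omega_2}\le\Lambda .
\]
It therefore suffices to minimize $O(\ell^2)$ functions of the form $h$ up to $\eta$. There are three cases.
\begin{itemize}
\item[(1)] If $m\le N^{2/3}$, Lemma \ref{lem:hinge} takes time $\Ot(Nm+m^{5/2})=\Ot(Nm)$.
\item[(2)] If $N<(\ell/\sigma)^{C_0}$, split each $a_i^\top x$ into its positive and negative parts. This gives a linear program with $2N+1$ equalities. Lemma \ref{lem:solver}(a), followed by normalizing $x$, takes time $\Ot(Nm+N^{5/2})$.
\item[(3)] Otherwise Lemma \ref{lem:dual} applies, and $N^{5/3}\le Nm$.
\end{itemize}
In every case the total time is at most $Nm(\ell/\sigma)^C$.

It remains to bound the number of assets held. Let $x^*$ be optimal. Fixing $Ax$, $\hat\mu^\top x$ and $e^\top x$ at their values at $x^*$ and taking a basic solution gives an optimal portfolio with at most $N+2$ assets. This suffices when $N<(\ell/\sigma)^{C_0}$.

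For larger $N$, linear programming duality gives $\omega\in[0,1]$, $\lambda\ge0$ and $v\in\mathcal V$ with two properties. First, $v_i=\gamma_i\sign(a_i^\top x^*)$ whenever $a_i^\top x^*\ne0$. Second, $\pi_j(v)=D(v)$ whenever $x_j^*>0$. By \eqref{eq:R}, $\|v-\gamma\circ\sign(\cA x^*)\|_1\le R$. If $\lambda\le\Lambda$, Lemma \ref{lem:window} shows that $x^*$ holds at most $k$ assets.

Each difference $\hat\mu_j-\hat\mu_{j'}$ is Gaussian with standard deviation at least $\sigma/\sqrt N$. With probability at least $1-\delta/10$, all these differences therefore exceed $\delta\sigma/(10m^2\sqrt N)$ in absolute value. If $\lambda>\Lambda$, the entries of $c$ then differ by more than $2N$, and $x^*$ holds a single asset. The failure probabilities add up to less than $\delta$.
\end{proof}

\section{Conclusion}\label{sec:6}

In this work we bounded the time needed to solve the long-only DR-MLSAD model to high accuracy. Although the model contains general linear programming, bounded returns and a bounded density for portfolio returns give nearly linear time when $m\ge N^{8/9}$. With Gaussian market and idiosyncratic shocks of fixed size, and a radius no larger than that size, the time is nearly linear for all $m$ and $N$. We do not know whether the density assumption alone suffices for $N^{2/3}<m<N^{8/9}$. Our algorithms rely on the solver of \cite{BLL} and have not been implemented. It would be useful to know whether similar bounds hold when the subproblems are solved by a semismooth Newton method.

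\appendix

\section{Proof of Proposition \ref{prop:reform}}\label{app:A}

Fix $x\in\Delta_m$ and a coupling with $\E\|\xi-\hat\xi\|_\infty\le\epsilon$. Put $Y=(\hat\mu-\hat\xi)^\top x$ and $T=(\xi-\hat\xi)^\top x$. Then $\E Y=0$, and $\E|T|\le\epsilon$ because $\|x\|_1=1$. Hence the worst-case mean is at least $\hat\mu^\top x-\epsilon$, with equality for $\xi=\hat\xi-\epsilon e$.

The semi-deviation equals $\E(Y+\E T-T)_+$. Let $\chi$ be the indicator of the event $Y+\E T-T>0$, and let $p=\E\chi$. Then
\[
\E(Y+\E T-T)_+=\E[\chi Y]+\E[(p-\chi)T]\le\E[\chi Y]+\epsilon\max\{p,1-p\}.
\]
The right side is at most $\max\{\E(Y+\epsilon)_+,\ \E(Y-\epsilon)_++\epsilon\}$. Since $\E Y=0$, these two terms equal $(\epsilon+\E|Y+\epsilon|)/2$ and $(\epsilon+\E|Y-\epsilon|)/2$. Their maximum is $F(x)$.

Conversely, shift $\hat\xi$ by $\pm(\epsilon/\vartheta)e$ on an independent event of probability $\vartheta$. As $\vartheta\to0$, the semi-deviation tends to $\E(Y+\epsilon)_+$ for the plus sign and to $\E(Y-\epsilon)_++\epsilon$ for the minus sign. \qed

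\section{Proof of Lemma \ref{lem:local}}\label{app:B}

Write $\phi_j(y)=(d_jy-d_j')_+$, and let $V$ be the minimum of $f_w$ over $B(w)$. The function $f_w$ is $M_0$-Lipschitz in the $\ell_1$-norm, with $M_0=(k+1)W$. For each $j$, cut $[0,1]$ at $w_j$ and at the kink of $\phi_j$ into at most three segments.

\emph{The primal problem.} Write $x_j$ as the sum of the amounts filled in its segments. Replace $\phi_j(x_j)$ and $|x_j-w_j|$ by their values at $0$ plus the sum of slope times amount. By convexity these expressions are upper bounds, and both are exact when the segments are filled from left to right. Split each $b_i^\top x$ into its positive and negative parts. Introduce a variable for the maximum over $l$, and slack variables for its $q$ constraints and for the ball constraint.

This gives a linear program with value $V$, with $k+2$ equalities and $O(n+k)$ variables. The variables lie in polynomially bounded intervals, which we rescale to $[0,1]$. Every equality except $e^\top x=1$ has a variable of its own, so the rank is full.

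Apply Lemma \ref{lem:solver}(a) with tolerance $\eta'$. Normalize the resulting $x$, and then move it toward $w$ until it lies in $B(w)$. These two corrections move it by $O(\eta')$ in the $\ell_1$-norm. For $\eta'=\eta/\mathrm{poly}(k,W)$, we obtain $x^+\in B(w)$ with $f_w(x^+)\le V+\eta/2$.

\emph{The dual problem.} Consider $\omega\in\Delta_q$ and numbers $u_i$ with $|u_i|\le\omega_l$ for $i\in S_l$. Put $\bar c=\sum_l\omega_lc_l+\sum_iu_ib_i$. Then $f_w(x)$ is the maximum of $\sum_j\phi_j(x_j)+\bar c^\top x$ over all such $(\omega,u)$. For $\nu\in\R$ and $\theta\ge0$, define
\[
\Psi(\omega,u,\nu,\theta)=-\nu-\theta t+\sum_{j=1}^n\ \min_{0\le y\le1}\big\{\phi_j(y)+(\bar c_j+\nu)y+\theta|y-w_j|\big\}.
\]
By the Lipschitz bound, $2M_0|e^\top x-1|+M_0(\|x-w\|_1-t)_+$ is an exact penalty for $B(w)$ on $[0,1]^n$. The minimax theorem then shows that $V$ is the maximum of $\Psi$ over the polytope $Q$ defined by the constraints on $(\omega,u)$, together with $|\nu|\le2M_0$ and $0\le\theta\le M_0$.

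The minimum over $[0,1]$ of a convex piecewise linear function equals its value at $0$ minus $\sum(\text{length})\cdot(-\text{slope})_+$, summed over its segments. Here the slopes are affine in $(\omega,u,\nu,\theta)$. Thus $-\Psi$ is, on $Q$, an affine function plus at most $3n$ hinges in $k+2$ variables. A point is moved into $Q$ by clipping and normalizing $\omega$ and then clipping the other variables, so Lemma \ref{lem:hinge} applies. It gives a point of $Q$ with
\[
\Psi\ge V-\eta/2\ge f_w(x^+)-\eta .
\]

\emph{The vector $g$.} At this point of $Q$, let $y_j$ attain the $j$th minimum in $\Psi$. The one-dimensional optimality condition gives a subgradient $-g_j\in[-1,1]$ of $|\cdot-w_j|$ at $y_j$ such that $y_j$ also minimizes
\[
\phi_j(y)+(\bar c_j+\nu)y+\theta g_j(w_j-y)
\]
over $[0,1]$. The minimum value is unchanged, since $g_j(w_j-y_j)=|y_j-w_j|$. Summing over $j$, we obtain for every $x\in\Delta_n$
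\[
f_w(x)\ge\sum_j\phi_j(x_j)+\bar c^\top x\ge\Psi+\theta\big(t-g^\top(w-x)\big).
\]
Together with $\Psi\ge f_w(x^+)-\eta$ and $\theta\ge0$, this implies \eqref{eq:step}. Both calls to the solver take time $\Ot((n+k)k+k^{5/2})=\Ot(nk+k^{5/2})$. \qed

\section{Proof of Lemma \ref{lem:window}}\label{app:C}

We begin with a bound on the number of Gaussian variables close to their minimum.

\begin{lemma}\label{lem:gauss}
Let $Z_1,\dots,Z_n$ be independent Gaussian variables with arbitrary means and with standard deviations at least $\varsigma$. Let $\ell\ge\max\{1,\log n\}$ and $H\ge1$. With probability at least $1-2\exp(-H)$, at most $CH$ of them lie within $\varsigma/\sqrt\ell$ of their minimum.
\end{lemma}
\begin{proof}
We may assume $n>H$. Let $P(y)=\sum_j\Pp(Z_j\le y)$, and choose $y_0$ with $P(y_0)=H$. Then $\Pp(\min_jZ_j>y_0)\le\exp(-H)$.

The standard normal distribution function satisfies $(\log\Phi)'(y)\le1+(-y)_+$. Hence $\Phi(y+\ell^{-1/2})\le\exp(4)\Phi(y)$ for $y\ge-3\sqrt\ell$. For smaller $y$, we have $\Phi(y+\ell^{-1/2})\le\Phi(-2\sqrt\ell)\le1/n$. Therefore $P(y_0+\varsigma/\sqrt\ell)\le\exp(4)H+1$. Now apply \eqref{eq:chernoff} to the number of $Z_j$ below $y_0+\varsigma/\sqrt\ell$.
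\end{proof}

Let $s_0=\lceil2\sqrt N\log(8N)\rceil$, and let $\mathcal N$ be the set of averages of $s_0$ vertices of $\Delta_m$. Then $\log|\mathcal N|\le C\ell^2\sqrt N$.

\emph{Step 1: both signs occur often.} Fix $x^\flat\in\mathcal N$, and condition on values of $\zeta$ with all $|\bar\xi_{ij}+\zeta_{ij}|\le L$. Then $(Ax^\flat)_i=d_i-\varphi_i+\bar\varphi$, where $\bar\varphi$ is the mean of the $\varphi_i$, and the $d_i$ are fixed numbers with $\sum_id_i=0$ and $|d_i|\le2L$. At least $\sigma N/(3L)$ indices therefore have $d_i\ge-\sigma$.

Independently for each of these indices, $\varphi_i<-3\sigma$ has probability at least $\Phi(-3)$. When this happens and $|\bar\varphi|\le\sigma$, we get $(Ax^\flat)_i>\sigma$. The same argument applies with the signs reversed. Put $N_0=c_0\sigma N/L$ with $c_0=\Phi(-3)/6$. Since $N\ge(\ell/\sigma)^{C_0}$, Chernoff's bound and a union bound give the following with probability at least $1-\delta/12$, apart from the event that the bounds by $L$ fail:
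\begin{equation}\label{eq:signs}
\text{for every }x^\flat\in\mathcal N,\ Ax^\flat\text{ has at least }N_0\text{ entries above }\sigma\text{ and }N_0\text{ entries below }-\sigma .
\end{equation}
Define
\[
\varsigma=\frac{\sigma\sqrt{N_0}}{4L},\qquad r=\frac{\varsigma}{10\sqrt\ell},\qquad s_1=\big\lceil18(R/r)^2\log(4m)\big\rceil .
\]
Then $r\le R$, $R/r\le N^{1/4}(\ell/\sigma)^C$ and $s_1\le\sqrt N(\ell/\sigma)^C$, where $C$ does not depend on $C_0$. For $C_0$ large, we also have $r\ge1$ and $s_1\le N_0/2$.

\emph{Step 2: a finite family.} Consider all tuples $(x^\flat,n_1,n_2,\omega',\lambda',v')$ of the following kind.
\begin{itemize}
\item The point $x^\flat$ belongs to $\mathcal N$, and $n_1,n_2$ are integers in $[N_0,N-N_0]$.
\item The number $\omega'\in[0,1]$ is a multiple of $1/N$, and $\lambda'\in[0,\Lambda]$ is an integer.
\item The vector $v'\in\R^{2N}$ is an average of $s_1$ coordinate vectors, each multiplied by $3R$ or $-3R$.
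\end{itemize}
This family does not depend on the data. The logarithm of its size is at most $\sqrt N(\ell/\sigma)^C$.

Given a tuple, define $v^\flat\in\R^{2N}$ as follows. Its first half equals $\omega'$ at the positions of the $n_1$ largest entries of $Ax^\flat$, and $-\omega'$ elsewhere. Its second half is defined in the same way from $n_2$ and $1-\omega'$. Ties have probability zero. Put
\[
\pi'=\cA^\top(v^\flat+v')-\lambda'\hat\mu/(4L).
\]

Now let $\epsilon,\omega,\lambda,x,v$ be as in the lemma, and suppose that \eqref{eq:R}, \eqref{eq:signs} and the bounds by $L$ hold. By Lemma \ref{lem:maurey}, some $x^\flat\in\mathcal N$ has $\|\cA(x-x^\flat)\|_\infty\le N^{-1/4}$. By \eqref{eq:R}, the vectors $\sign(\cA x)$ and $\sign(\cA x^\flat)$ differ in at most $R/4$ entries. Let $n_1$ and $n_2$ count the positive entries in the two halves of $\sign(\cA x^\flat)$. By \eqref{eq:signs} and $\epsilon\le\sigma$, both lie in $[N_0,N-N_0]$.

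Round $\omega$ and $\lambda$ down to $\omega'$ and $\lambda'$. Then $\|v-v^\flat\|_1\le R+R/2+2\le3R$. Lemma \ref{lem:maurey}, applied to the matrix with columns $\pm3Ra_i$, gives $v'$ with $\|\cA^\top(v-v^\flat-v')\|_\infty\le r$. Hence $\|\pi(v)-\pi'\|_\infty\le2r$. Every $j$ with $\pi_j(v)\le D(v)+6r$ therefore satisfies
\begin{equation}\label{eq:near}
\pi'_j\le\min_{j'}\pi'_{j'}+10r .
\end{equation}

\emph{Step 3: a single tuple.} Fix a tuple. Condition on $\varphi$ and on the at most $s_0$ columns of $\zeta$ in the support of $x^\flat$. This determines $Ax^\flat$, and hence $v^\flat$. Define $u\in\R^N$ by $u_i=(v^\flat+v')_i+(v^\flat+v')_{N+i}$, and let $\bar u$ be its mean. Up to an additive term that is the same for all $j$,
\[
\pi'_j=-\frac1{4L}\sum_{i=1}^N\Big(u_i-\bar u+\frac{\lambda'}N\Big)\hat\xi_{ij}.
\]
In particular, the set of indices satisfying \eqref{eq:near} does not depend on $\epsilon$.

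The vector $v'$ has at most $s_1\le N_0/2$ nonzero entries. Thus $u$ has at least $N_0/2$ entries equal to $1$ and at least $N_0/2$ entries equal to $-1$. It follows that $\sum_i(u_i-b)^2\ge N_0$ for every $b\in\R$. For $j$ outside the support of $x^\flat$, the displayed sums are therefore conditionally independent Gaussian variables with standard deviations at least $\varsigma$.

Since $10r=\varsigma/\sqrt\ell$, Lemma \ref{lem:gauss} shows that, with probability at least $1-2\exp(-H)$, at most $CH$ of them lie within $10r$ of their own minimum. Including the columns in the support of $x^\flat$ can only lower the minimum. Hence at most $CH+s_0$ indices satisfy \eqref{eq:near}.

Let $H$ be the logarithm of the number of tuples plus $\log(24/\delta)$, and set $k=CH+s_0$. A union bound over the tuples leaves a failure probability of at most $\delta/12$. The total failure probability is at most $\delta/3+\delta/12+\delta/12=\delta/2$. \qed

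\end{document}
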